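# The cost of a singular component in kernel regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the best global rate that the Nadaraya–Watson (NW) estimator can attain when an absolutely continuous regressor distribution is contaminated by a singular one. For a scalar regressor and a twice differentiable regression function, the standard rate for the integrated mean squared error is $n^{-4/5}$. With a mass point the best rate is $n^{-3/4}$. With a singular continuous component the best exponent is exactly $8/11$: no such component and no bandwidth sequence does better, and an explicit distribution attains it. The lower bound makes no assumption on the dimension or regularity of the singular component. If the bandwidth is a power of the sample size, the exponent is at most $2/3$ for every singular continuous component. In multivariate regression with a bandwidth vector, each regressor with mass points costs a third of a dimension, while regressors with singular continuous components cost, at best, half a dimension in total.

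## 1 Introduction

This paper studies the global accuracy of kernel regression when the regressor has no density. The model is
$$Y=m(X)+u,\qquad E(u|X)=0.$$

Schafgans and Zinde-Walsh (2026), hereafter SZ, work with the Lebesgue decomposition
$$P_X=\alpha_1P^{a.c.}+\alpha_2P^{s}+\alpha_3P^{d}\tag{1}$$
into absolutely continuous, singular continuous and discrete parts. They prove pointwise asymptotic normality of the NW estimator at a rate governed by the small cube probability, and this rate improves at singular points. For choosing the bandwidth they use the weighted integrated mean squared error (WIMSE). Their simulations show slow convergence near mass points, and they leave bandwidth adaptation for general mixtures open.

We ask what each singular term in (1) must cost in WIMSE when the bandwidth is chosen as well as possible. Suppose that $m$ has two bounded derivatives and that the absolutely continuous part has a density bounded away from zero. For a scalar regressor the answer is as follows.

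| Singular component | Best exponent $\rho$ in the rate $n^{-\rho}$ |
|---|---|
| None | $4/5$ |
| Mass points | $3/4$ |
| Singular continuous | $8/11$ |
| Singular continuous, bandwidth $n^{-\gamma+o(1)}$ | $2/3$ |

Each entry bounds the exponent for every distribution of the given type, and each is attained. The last two rows are the main results. In particular, every singular continuous component costs more than a finite set of mass points, however small its weight.

The standard rate is derived under smoothness of the design density. Fan (1992) showed how the derivative of the density affects the efficiency of the NW estimator, and Belkin et al. (2019) assume a Hölder density to exploit smoothness of $m$ beyond first order. Without such assumptions the known rate is $n^{-2/3}$ (Györfi et al., 2002). The order $n^{-3/4}$ is familiar from boundary effects (Rice, 1984), and a mass point acts in a similar way. Work on intrinsic dimension treats smooth manifolds (Bickel and Li, 2007) or Lipschitz regression functions (Kpotufe, 2011). We know of no earlier lower bound that uses only the presence of a singular continuous component.

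The bias for a linear function is the displacement of a local center of mass. Mayboroda and Volberg (2009), Jaye et al. (2016) and Villa (2019) show that square summability of this displacement over all scales characterizes rectifiability, among measures with positive and finite upper density. Those results do not apply here. We have no density hypothesis on the singular part, and a bound on the risk gives information only at the bandwidths actually used. These may be very sparse, and the exponent $8/11$ comes from finding how sparse they must be for a singular component to escape them.

Section 2 gives the set-up. Section 3 states the rates, and Section 4 discusses bandwidth selection. Appendix A contains the technical results on measures and Appendix B the proofs of the theorems.

## 2 The set-up and assumptions

We write $c,C$ for positive constants that do not depend on $n$ or the bandwidth, and $a\asymp b$ for $cb\le a\le Cb$. As in SZ, $C(x,h)=\prod_l[x^l-h^l,x^l+h^l]$.

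### 2.1 The estimator and the kernel

For $h\in(0,1]^q$ the NW estimator is
$$\widehat m(x)=\frac{\sum_{i=1}^nW_i(x)Y_i}{\sum_{i=1}^nW_i(x)},\qquad W_i(x)=\prod_{l=1}^qK\Big(\frac{X_i^l-x^l}{h^l}\Big),$$
with $\widehat m(x)=0$ when the denominator vanishes.

**Assumption 1** [Kernel]. $K(w)=(1-w^2)^\nu\,1(|w|\le1)$ for an integer $\nu\ge0$.

This covers the uniform, Epanechnikov, quartic and triweight kernels.

### 2.2 The data and the probability measure

**Assumption 2** [Data]. The pairs $(X_i,u_i)$ are i.i.d., $E(u|X)=0$, and $E(u^2|X)$ lies between two positive constants.

**Assumption 3** [Probability Measure]. $dP_X=f\,d(P_1\otimes\dots\otimes P_q)$, where $f$ is Lipschitz and lies between two positive constants. Each $P_l$ is a probability measure on $\mathbb R$ with $P_l(dy)\ge c_0\,dy$ on $[-1,2]$, for some $c_0>0$.

For $q=1$ we take $f=1$. The assumption then says only that the absolutely continuous part has a density bounded below. That density may be unbounded or discontinuous, and $P^s$ and $P^d$ are arbitrary.

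### 2.3 The risk

Let $\mathcal M$ consist of the $C^2$ functions whose values and partial derivatives up to order two are bounded by one in absolute value on $[-1,2]^q$. To exclude boundary effects we integrate over $Q=[0,1]^q$:
$$R_n(h)=\sup_{m\in\mathcal M}\int_QE\big(\widehat m(x)-m(x)\big)^2dP_X,\qquad R_n^*=\inf_{h\in(0,1]^q}R_n(h).$$
The *exponent* and the *effective dimension* of the design are defined by
$$\rho^*=\sup\{\rho:R_n^*=O(n^{-\rho})\},\qquad \rho^*=\frac4{4+d^*}.$$

For a measure $P$ on $\mathbb R$ and a scalar bandwidth $h$, put
$$Z(t)=\int K\Big(\frac{y-t}h\Big)dP(y),\qquad N(t)=\int(y-t)K\Big(\frac{y-t}h\Big)dP(y),$$
$$b=N/Z,\qquad \beta(h)^2=\int_{[0,1]}b^2\,dP.$$
Write $\beta_l$ for $\beta$ when $P=P_l$.

**Lemma 1.** *Under Assumptions 1–3, uniformly in $n$ and $h\in(0,1]^q$,*
$$R_n(h)\asymp\sum_{l=1}^q\big[\beta_l(h^l)^2+(h^l)^4\big]+\min\Big\{1,\frac1{nh^1\cdots h^q}\Big\}.$$

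## 3 Rates of convergence of the NW estimator

**Theorem 1.** *Let $q=1$ and let Assumptions 1–3 hold.*

*(a) $cn^{-4/5}\le R_n^*\le Cn^{-2/3}$. If $P_X$ has a Lipschitz density on $[-1,2]$, then $R_n^*\asymp n^{-4/5}$.*

*(b) If $P_X$ has a mass point in $(0,1)$, then $R_n^*\ge cn^{-3/4}$. This is the exact order if on $[-1,2]$ the measure consists of a Lipschitz density and finitely many mass points.*

*(c) If the singular continuous part of $P_X$ gives positive mass to $(0,1)$, then $\rho^*\le8/11$.*

*(d) There is a singular continuous $P^s$, giving positive mass to $(0,1)$, such that*
$$R_n^*=O\big(n^{-8/11}\log^4n\big)$$
*for $P_X=(1-\alpha)P^{a.c.}+\alpha P^s$. This holds for every $\alpha\in(0,1)$ and every $P^{a.c.}$ with a positive Lipschitz density on $[-1,2]$.*

*(e) If the local dimension $\lim_{r\to0}\log P_X(C(x,r))/\log r$ exists and lies strictly between $0$ and $1$ on a subset of $(0,1)$ of positive probability, then $R_n^*=n^{-2/3+o(1)}$.*

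**Remarks.**

1. By (b) and (c), $R_n^*=o(n^{-3/4})$ forces $P_X$ to be absolutely continuous on $(0,1)$. Under Assumption 3 a density is therefore necessary for the standard global rate, although SZ show that it is not needed for pointwise asymptotic normality.

2. Here is the heuristic behind $8/11$. If bandwidth $h$ gives bias $\varepsilon$, the design looks uniform on scales between $h$ and $h^2/\varepsilon$. A singular continuous measure is far from uniform at some arbitrarily small scales $r$. To reach accuracy $\varepsilon$ just below $r^2$, the curvature of $m$ forces $h<r$, and hence $h^2/\varepsilon\lesssim r$. Thus $h\lesssim\varepsilon^{3/4}$, and a variance of order $\varepsilon^2$ requires $n\gtrsim\varepsilon^{-11/4}$. The first step fails for highly concentrated measures, and much of the proof deals with them.

3. The bound in (c) concerns infinitely many $n$, and cannot hold for all $n$. For the design in (d), $R_n^*=n^{-4/5+o(1)}$ along a subsequence.

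4. The design in (d) satisfies the doubling condition of SZ (their Assumption 5) at every point of $[0,1]$.

The next theorem allows a separate bandwidth for each regressor, with no restriction on their ratios.

**Theorem 2.** *Let Assumptions 1–3 hold. Suppose that $q_d$ of the measures $P_l$ have a mass point in $(0,1)$, and that $q_s$ of the others have a singular continuous part giving positive mass to $(0,1)$. Then*
$$q+\frac{q_d}3+\frac12\,1(q_s\ge1)\ \le\ d^*\ \le\ 2q.$$
*For every $q_d,q_s$ with $q_d+q_s\le q$, some such design attains the lower bound.*

Mass points slow the estimator at every sample size, so their costs add. Singular continuous components can be arranged to do their damage at different sample sizes.

## 4 Implementation and bandwidth selection

For a Lipschitz density with finitely many mass points, one of them in $(0,1)$, the proof of Theorem 1(b) shows that the optimal bandwidth has order $n^{-1/4}$ rather than $n^{-1/5}$. This agrees with the smaller cross-validated bandwidths that SZ observe when mass points are added. It also explains why their two-step procedure helps: removing the observations at the mass points leaves a sample from a smooth density.

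A singular continuous component produces no ties to remove. It also defeats every bandwidth rule of the usual form.

**Theorem 3.** *Under the conditions of Theorem 1(c), let $h_n=n^{-\gamma+o(1)}$ for some $\gamma\ge0$. Then $R_n(h_n)$ is not $O(n^{-\rho})$ for any $\rho>2/3$.*

For the design in Theorem 1(d), therefore, no rate-optimal bandwidth sequence has the form $n^{-\gamma}(a+o(1))$ that SZ obtain for designs on affine subspaces. The bandwidths used in our proof alternate between two regimes. In one, the derivative of the Fourier transform of the kernel vanishes at a frequency of the design. In the other, the bandwidth is far below the corresponding wavelength.

These losses belong to the estimator. Truncated least squares over piecewise affine functions has risk $O((\log n/n)^{4/(4+q)})$ for every design (Györfi et al., 2002, Theorem 11.3).

Our lower bounds concern deterministic bandwidths and use the lower bound on the density in Assumption 3. We do not settle whether the logarithm in Theorem 1(d) can be removed entirely.

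## Appendix A. The general technical results

In this appendix $P$ is a probability measure on $\mathbb R$ with $P(dy)\ge c_0\,dy$ on $[-1,2]$, and $p(t,r)=P(C(t,r))$. Let $G(y)=(1-y^2)_+^{\nu+1}$. For a given $h$ define
$$U(t)=\int G\Big(\frac{y-t}h\Big)dP(y),\qquad \Phi(t)=\iint_{y\le t<y'}(y'-y)K\Big(\frac{y'-y}h\Big)dP(y)\,dP(y').$$
Then
$$U'=2(\nu+1)h^{-2}N\ \text{ a.e.},\qquad \Phi(t)=\int_{(-\infty,t]}N\,dP,\qquad 0\le\Phi(t)\le h\,p(t,h)^2.\tag{A.1}$$
The first identity is the shadow kernel identity of the mean shift literature (Cheng, 1995). The second holds because pairs with $y,y'\le t$ cancel by antisymmetry.

If $J=C(x,r)\subset[0,1]$ and $r\ge h$, the average of $p(t,h)$ over $t\in J$ is at most $(h/r)p(x,2r)$. Hence
$$\inf_J\Phi\le\frac{h^3}{r^2}\,p(x,2r)^2,\qquad \sup_J\Phi-\inf_J\Phi\le\sup_JZ\int_J|b|\,dP.\tag{A.2}$$

**Lemma A.1.** *For each $\eta>0$ there are $k_0,h_0,C$ with the following property. If $h\le h_0$, $C(t,k_0h)\subset[0,1]$ and $\int_{C(t,k_0h)}b^2\,dy\le h^{3+\eta}$, then*
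$$p(t,h)\le CU(t),\qquad h\,p(t,h)^2\le C\Phi(t).$$

**Proof.** Choose an integer $k_0$ with $(k_0-3)\eta>2$, and put $M_k=\sup_{C(t,kh)}U$. We have
$$Z(y)\le p(y,h)\le C[U(y-h/2)+U(y+h/2)].$$
By (A.1) and the Cauchy–Schwarz inequality, for $k\le k_0$ the oscillation of $U$ on $C(t,kh)$ is at most $\vartheta M_{k+1}$, where $\vartheta=Ch^{\eta/2}$. Thus $M_k\le U(t)+\vartheta M_{k+1}$. Since $U\le1$ and $U(t)\ge ch$, iteration gives, for small $h$,
$$M_4\le\frac{U(t)}{1-\vartheta}+\vartheta^{k_0-3}\le3U(t).$$
It follows that $p(t,4h)\le CU(t)$, which proves the first claim, and that $|U/U(t)-1|\le3\vartheta$ on $C(t,3h)$.

Suppose the second claim fails. Then there is a sequence of instances with $h\to0$ and $\Phi(t)/(hU(t)^2)\to0$. Push $P/U(t)$ forward by $y\mapsto(y-t)/h$. Along a subsequence, its restrictions to $[-4,0]$ and $(0,4]$ converge weakly to measures $\omega^-$ and $\omega^+$. Their sum $\omega$ satisfies $G*\omega=1$ on $[-3,3]$, so both are nonzero.

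Since $K>0$ on $(0,1)$, we have $y'-y\notin(0,1)$ for all $y\in\operatorname{supp}\omega^-$ and $y'\in\operatorname{supp}\omega^+$. Either these supports are at distance at least one, or both contain $0$ and $\omega((0,1))=0$. In both cases $\operatorname{supp}\omega$ has a maximal gap $(y_0,y_1)$ of length $a\ge1$ whose closure contains $0$. Because $G*\omega=1$, we have $a<2$.

The left derivative of $G*\omega$ at $y_0$ is zero. Mass in $[y_1,\infty)$ does not contribute to it. Mass in $(-\infty,y_0]$ contributes nonpositively, and strictly negatively on $(y_0-1,y_0)$. Hence $\omega((y_0-1,y_0))=0$, and $y_0$ is an atom of mass one. The symmetric argument applies at $y_1$. Therefore
$$G(y)+G(a-y)=1\qquad(0\le y\le a).$$
If $a>1$, this fails for small $y>0$. If $a=1$, it fails at $y=1/2$, because $2(3/4)^{\nu+1}\ne1$. ∎

Now fix $x\in(0,1)$, and write $p(r)=p(x,r)$ and $r_0=\min\{x,1-x\}$. For $\varepsilon>0$ and $L\ge1$, consider the condition
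$$\int_{C(x,r)}b^2\,dP\le L^2\varepsilon^2p(r)\qquad\text{for all }r\le r_0.\tag{A.3}$$

**Lemma A.2.** *Suppose that (A.3) holds.*

*(a) If $\varepsilon\le h$ and $\Delta=(h^3/\varepsilon)^{1/2}\le r_0$, then for $0<s\le h/8$*
$$s\,p(s)\,[p(h/2)-p(2s)]\le CL\varepsilon\,p(2\Delta)^2.\tag{A.4}$$

*(b) With $\eta,k_0,h_0$ as in Lemma A.1, let $h\le h_0$, $k_0h\le r\le r_0/2$ and $L^2\varepsilon^2p(2r)\le c_0h^{3+\eta}$. Then*
$$\sup_{t\in C(x,r)}p(t,h)\le C\Big(\frac hr+\frac{L\varepsilon}h\Big)p(2r),\tag{A.5}$$
$$\operatorname*{osc}_{C(x,r)}\log U\le CL\varepsilon h^{-2}\big(r\,p(r)\big)^{1/2}.\tag{A.6}$$

**Proof.** Condition (A.3) gives
$$\int_{C(x,r)}|b|\,dP\le L\varepsilon p(r),\qquad \int_{C(x,r)}b^2\,dy\le c_0^{-1}L^2\varepsilon^2p(r).$$

(a) On $C(x,\Delta)$ we have $Z\le p(2\Delta)$, so (A.2) gives $\Phi\le2L\varepsilon p(2\Delta)^2$ there. Counting the pairs with one point in $C(x,s)$ and the other in $C(x,h/2)\setminus C(x,2s)$ gives
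$$\Phi(x+s)+\Phi(x-2s)\ge K(3/4)\,s\,p(s)\,[p(h/2)-p(2s)].$$

(b) Lemma A.1 applies at every $t\in J=C(x,r)$. Thus $Z(t)\le p(t,h)\le C(\Phi(t)/h)^{1/2}$ on $J$. Divide the second inequality of (A.2) by $(\sup_J\Phi)^{1/2}$ to get
$$(\sup_J\Phi)^{1/2}\le(\inf_J\Phi)^{1/2}+Ch^{-1/2}L\varepsilon p(r).$$
The first inequality of (A.2) now yields (A.5). Also $Z\le CU$ on $J$, so $|(\log U)'|\le C|b|/h^2$ there. The Cauchy–Schwarz inequality gives (A.6). ∎

**Lemma A.3.** *Let $\beta(h_j)\le\varepsilon_j$ for all large $j$. At $P$-almost every $x\in(0,1)$:*

*(a) condition (A.3) holds with $(h,\varepsilon,L)=(h_j,\varepsilon_j,j)$ for all large $j$;*

*(b) $p(R)\le(R/r)\,r^{-o(1)}p(r)$ as $r\to0$, uniformly in $R\in[r,1]$.*

**Proof.** By the weak type inequality for the centered maximal function of a Radon measure (Mattila, 1995, Theorem 2.19), condition (A.3) fails at stage $j$ with probability at most $Cj^{-2}$. The Borel–Cantelli lemma gives (a).

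Partitioning $\mathbb R$ into intervals of length $r$ shows that $\int p(x,R)/p(x,r)\,dP(x)\le4R/r$. For $r=2^{-i}$ and each dyadic $R\in[r,1]$, the ratio therefore exceeds $i^3R/r$ with probability at most $4i^{-3}$. Borel–Cantelli and monotonicity of $p$ give (b). ∎

The next proposition is the main step.

**Proposition A.1.** *Suppose that for every small $\varepsilon=2^{-j}$ there is $h=h(\varepsilon)$ with $\beta(h)\le\varepsilon$, and that either*

*(i) $\varepsilon^\kappa\le h\le\varepsilon^{1/2}$ for a fixed $\kappa<3/4$, or*

*(ii) $h=\varepsilon^{\kappa_0+o(1)}$ for a fixed $\kappa_0\in[1/2,1)$.*

*Then the singular continuous part of $P$ gives no mass to $(0,1)$.*

**Proof.** Under (ii), fix $\kappa\in(\kappa_0,1)$, so that in both cases $h\ge\varepsilon^\kappa$ for small $\varepsilon$. Fix $x$ as in Lemma A.3. We show that either $\sup_rp(r)/r<\infty$ or $P(\{x\})>0$. This suffices, because almost every point for the singular continuous part is not an atom and has $p(r)/r\to\infty$.

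*Step 1: choice of scales.* There are $\sigma\in(0,1)$ and $\delta,\theta>0$ with the following property. For every small $r$ there is a dyadic $\varepsilon$, comparable to a fixed power of $r$, for which $h=h(\varepsilon)$ satisfies
$$h\le r^{1+\delta},\qquad \varepsilon r/h^2\le r^\theta,\qquad \varepsilon^2r^\sigma/h^3\le r^\theta.\tag{A.7}$$

Under (i), take $\sigma=1/2$ and the largest dyadic $\varepsilon\le r^{2+2\delta}$. At $\delta=0$ the two ratios are at most constant multiples of $r^{3-4\kappa}$ and $r^{3(3-4\kappa)/2}$.

Under (ii), take $\sigma\in(0,1)$ with $\sigma>3-2/\kappa_0$, and $\varepsilon\asymp r^{(1+2\delta)/\kappa_0}$. At $\delta=0$ the two exponents are $1/\kappa_0-1$ and $\sigma+2/\kappa_0-3$.

All four exponents are positive, so small $\delta$ and $\theta$ work. Since $h$ exceeds a fixed power of $r$, there is an $\eta>0$ such that Lemma A.2(b) applies, with $L=j$, at every small $r$ for which $p(2r)\le r^\sigma$.

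*Step 2: if $p(2r)\le r^\sigma$ for arbitrarily small $r$, then $p(r)/r$ is bounded.* At such an $r$, (A.5) and (A.7) give $p(t,h)\le C(h/r)p(2r)$ on $C(x,r)$. Covering by intervals of length $2h$, we obtain
$$p(2s)\le C(s/r)\,p(2r)\qquad(r^{1+\delta}\le s\le r).$$
For $s=r^{1+\delta}$ the right side is at most $Cr^{\delta+\sigma}\le s^\sigma$, so the argument can be repeated. Reaching scale $s$ takes $O(\log\log(1/s))$ repetitions. Hence $p(s)\le s^{1-o(1)}$ as $s\to0$.

Lemma A.2(b) now applies at every small $r$. By (A.6) and (A.7), the oscillation of $\log U$ on $C(x,r)$ is at most $r^{\theta/2}$. Fubini's theorem gives
$$\int_{C(x,s-h)}U\,dt\le h\,p(s)\int G\le\int_{C(x,s+h)}U\,dt.$$
Using this with $s=r/4$ and $s=r/2$, we find
$$2p(r/4)\le\big(1+Cr^{\delta}+Cr^{\theta/2}\big)\,p(r/2).$$
The product of these factors over dyadic $r$ converges, so $p(r)/r$ is bounded.

*Step 3: if $p(2r)>r^\sigma$ for all small $r$, then $p(r)=r^{o(1)}$.* Put
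$$\psi_T(t)=-T^{-1}\log_2p(2^{-Tt}),\qquad t\ge0.$$
These functions are nondecreasing. By Helly's theorem and Lemma A.3(b), every sequence $T\to\infty$ has a subsequence along which they converge locally uniformly. The limit $\psi$ is nondecreasing and 1-Lipschitz, with $0\le\psi(t)\le\sigma t$. We must show that $\psi=0$.

Given $z>0$, take $\varepsilon=2^{-\lfloor Tz\rfloor}$. Pass to a further subsequence along which $-T^{-1}\log_2h\to w$, and set
$$v=\frac{3w-z}2,\qquad g=\int_v^w(1-\psi').$$
Here $0<v<w$, and $v$ is the limit of $-T^{-1}\log_2\Delta$. We claim that
$$\psi\text{ is constant on }[w,w+2g].\tag{A.8}$$
Indeed, let $t>w$ satisfy $\psi(t)>\psi(w)$, and use (A.4) with $s=2^{-Tt}$. Since $p(2s)=o(p(h/2))$, we get
$$t+\psi(t)+\psi(w)\ge z+2\psi(v).$$
If the set $\{\psi=\psi(w)\}$ is bounded, let $t$ decrease to its right endpoint. That endpoint is then at least $z-2(\psi(w)-\psi(v))=w+2g$, proving (A.8).

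Call a maximal nondegenerate interval on which $\psi$ is constant a *plateau*.

Under (ii), $w=\kappa_0z$. Thus every $w>0$ occurs, and $v$ is a fixed fraction of $w$. Since $\psi(t)\le\sigma t$, we have $g>0$ for arbitrarily small $w$, so plateaus begin arbitrarily near zero. No plateau is bounded, because taking $w$ at its right endpoint would prolong it by (A.8). Hence $\psi=0$.

Under (i), we know only that $w\in[z/2,\kappa z]$. We first show that $w\ge2z/3$. Otherwise $j^2\varepsilon^2\le c_0h^{3+\eta}$ along the subsequence, for some $\eta>0$. Then (A.5) with $r=\min\{h^2/\varepsilon,r_0/2\}$ gives $p(h)\le Cj\varepsilon/h$. This implies $\psi(w)\ge z-w>w/2$, contradicting $\sigma=1/2$. Consequently
$$2z/3\le w\le\kappa z,\qquad [5z/8,\,2z/3]\subset[v,w].\tag{A.9}$$

Let $[A,B]$ be a bounded plateau. Put $z_0=\max\{B,A+B/2\}$, and choose $z>z_0$ with $\kappa z<3z_0/4$. By (A.9), $w>(2A+B)/3$. If $w\le B$, then $g\ge\min\{w-v,w-A\}$, and so
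$$w+2g\ge\min\{z,3w-2A\}>B.$$
By (A.8) this contradicts maximality. Therefore $B<w<3z_0/4$, which forces
$$z_0=A+B/2,\qquad B<6A/5,\qquad w<6A/5,\qquad v<5z_0/8<A.$$
Thus $[A,B]\subset[v,w]$ and $g\ge B-A$. We have proved two facts about every bounded plateau $[A,B]$:

- its length is less than $A/5$;
- there is a plateau at least twice as long that begins before $6A/5$.

Now fix $\tau>0$. Since $\psi(4\tau)\le2\tau$, we have $\int_\tau^{4\tau}(1-\psi')\ge\tau$. Cover $[\tau,4\tau]$ by 22 consecutive intervals of the form $[5z/8,2z/3]$, the first starting at $\tau$. By (A.8) and (A.9), one of them produces a plateau of length at least $\tau/11$ that begins before $5\tau$.

As long as the plateaus remain bounded, $i$ applications of the second fact give a plateau of length at least $2^i\tau/11$ that begins before $5\tau(6/5)^i$. By the first fact, this can continue only for a number of steps bounded by an absolute constant. So $\psi$ is constant on $[C\tau,\infty)$, with $C$ absolute. Since $\tau$ is arbitrary, $\psi=0$.

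*Step 4: if $p(r)=r^{o(1)}$, then $x$ is an atom.* Fix $\kappa<\kappa_1<\kappa_2<1$, and put $\gamma=(1-\kappa_2)/2$. Inequality (A.4) with $s=\varepsilon^{\kappa_2}$ gives, for small dyadic $\varepsilon$,
$$P\{y:2\varepsilon^{\kappa_2}<|y-x|\le\varepsilon^{\kappa_1}\}\le\varepsilon^\gamma.$$
These sets overlap for consecutive small dyadic $\varepsilon$. Summing gives $p(\varepsilon^{\kappa_1})-P(\{x\})\le C\varepsilon^\gamma$. Since $p(\varepsilon^{\kappa_1})=\varepsilon^{o(1)}$, we conclude that $P(\{x\})>0$. ∎

We turn to the construction. Let $\Lambda_1=4$ and $\Lambda_{i+1}=2^{\Lambda_i}$, and let $(\lambda_j)$ be any infinite subsequence of $(\Lambda_i)$. Put
$$f_j(y)=\prod_{i\le j}\big(1+\tfrac12\cos\lambda_iy\big).$$
A Riesz product with frequency ratios at least three, and coefficients in $[-1,1]$ that are not square summable, converges weakly to a singular continuous measure (Zygmund, 1959, Chapter V, §7). Let $\Pi$ be the limit of $f_j\,dy$, and let $P^s$ be its normalized restriction to $[-\pi,\pi]$.

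**Lemma A.4.** *Let $P=(1-\alpha)P^{a.c.}+\alpha P^s$ be as in Theorem 1(d). For every small $\varepsilon$ there is $h\le\varepsilon^{1/2}$ with*
$$\sup_{[0,1]}|b|\le C\varepsilon\log^2(1/\varepsilon).$$
*Either $h\asymp\varepsilon^{1/2}$, or $h=(\varepsilon/\lambda_j)^{1/2}$ for some $\lambda_j\le C\varepsilon^{-1/2}$. Moreover, $P^s$ gives positive mass to $(0,1)$, and $P$ is doubling at every point of $[0,1]$.*

**Proof.** We have $2^{-j}\le f_j\le2^j$, $|f_j'|\le2^j\lambda_j$ and $2^j\lambda_{j-1}\le C\log^2\lambda_j$. Let $\phi$ have total variation $V$ and support in an interval of length two. Integration by parts gives
$$\Big|\int\phi f_{i-1}\cos(\lambda_iy)\,dy\Big|\le CV\lambda_i^{-1}\log^2\lambda_i.$$
Summing over $i>j$, and using that $\Pi$ has no atoms, we get
$$\Big|\int\phi\,d\Pi-\int\phi f_j\,dy\Big|\le CV\lambda_{j+1}^{-3/4}.\tag{A.10}$$

Choose $j$ with $\lambda_{j+1}^{-1/2}\le\varepsilon<\lambda_j^{-1/2}$. For $x\in[0,1]$ take $\phi(y)=(y-x)K((y-x)/h)$, so that $V\le Ch$. The absolutely continuous part contributes $O(h^3)$ to $N(x)$, and $Z(x)\ge ch$. Hence
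$$|b(x)|\le C\Big(h^2+\varepsilon+h^{-1}\Big|\int\phi f_j\,dy\Big|\Big).$$
Since $\int\phi=0$, the last integral is at most $Ch^32^j\lambda_j$ in absolute value. Alternatively, replacing $f_{j-1}(y)$ by $f_{j-1}(x)$ gives
$$\int\phi f_j\,dy=-\tfrac12f_{j-1}(x)\sin(\lambda_jx)\,h^2S(\lambda_jh)+O(h^32^j\lambda_{j-1}),$$
where
$$S(\xi)=\int yK(y)\sin(\xi y)\,dy=c\,\xi^{-\nu-1/2}J_{\nu+3/2}(\xi).$$
The positive zeros $\xi_1<\xi_2<\cdots$ of this Bessel function satisfy $\xi_k\sim\pi k$.

If $\xi_1/\lambda_j\le\varepsilon^{1/2}$, let $h$ be the largest of the numbers $\xi_k/\lambda_j$ not exceeding $\varepsilon^{1/2}$, and use the second estimate. Otherwise let $h=(\varepsilon/\lambda_j)^{1/2}$ and use the first. Since $\lambda_j<\varepsilon^{-2}$, both choices give the stated bound.

Finally, let $\lambda_{j+1}^{-1/2}\le r<\lambda_j^{-1/2}$ with $j$ large. On $C(x,2r)$ we have $f_j\asymp f_{j-1}(x)$, and the error in (A.10) for an indicator function is $o(2^{-j}r)$. Thus $\Pi(C(x,r))$ and $\Pi(C(x,2r))$ both have order $rf_{j-1}(x)$. This proves the last two claims. ∎

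## Appendix B. Proofs of the lemma and theorems

**Proof of Lemma 1.** Let $\bar Z(x)=EW_1(x)$ and $\bar m(x)=E[W_1(x)Y_1]/\bar Z(x)$. Denote the minimum in the lemma by $V_n$.

The sum $\sum_iW_i(Y_i-\bar m)$ has mean zero and variance at most $Cn\bar Z$. By Chebyshev's inequality, $\sum_iW_i<n\bar Z/2$ with probability at most $4/(n\bar Z)$. Given the regressors, the expectation of $(\widehat m-\bar m)^2$ is always bounded. Hence
$$E(\widehat m-\bar m)^2\le C\min\{1,1/(n\bar Z)\}.$$
Partitioning $Q$ into cuboids with sides at most $h^l/2$ shows that $\int_QdP_X/\bar Z\le C/\prod_lh^l$. Therefore $\int_QE(\widehat m-\bar m)^2dP_X\le CV_n$.

For $m\equiv1$, the conditional mean squared error at $x$ is at least $c/(1+n_x)$, where $n_x$ counts the observations in $C(x,h)$. Since $P_X(dx)\ge c\,dx$ on $Q$ and $\int En_x\,dx\le n\prod_l2h^l$, Jensen's inequality gives $R_n(h)\ge cV_n$. By the triangle inequality,
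$$R_n(h)\asymp B^2+V_n,\qquad B^2=\sup_{m\in\mathcal M}\int_Q(\bar m-m)^2dP_X.$$

Let $a_1^l(x)$ and $a_2^l(x)$ be the first two moments of $X^l-x^l$ under the weights $W_1(x)/\bar Z(x)$. Integrating out the other coordinates multiplies the univariate weights by a factor whose logarithm is Lipschitz in the $l$th coordinate, uniformly in $x$ and $h$. With $b_l,Z_l$ the univariate quantities for $P_l$, it follows that
$$a_1^l=b_l+O\big((h^l)^2\big),\qquad c(h^l)^3/Z_l\le a_2^l\le(h^l)^2.$$
Taylor's theorem gives $B\le C\sum_l[\beta_l(h^l)+(h^l)^2]$.

Conversely, the functions $x^l/4$ and $(x^l)^2/4$ belong to $\mathcal M$. So $a_1^l$ and $a_2^l$ have norms at most $CB$ in $L^2(Q,P_X)$. Since $\int Z_l\,dy\le2h^l$, Jensen's inequality shows that the norm of $a_2^l$ is at least $c(h^l)^2$. Thus $(h^l)^2\le CB$, and then also $\beta_l(h^l)\le CB$. ∎

**Proof of Theorem 1.** We use Lemma 1 throughout.

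(a) We always have $0\le\beta(h)\le h$. For a Lipschitz density, $\beta(h)\le Ch^2$.

(b) Let $x_0$ be the mass point. As $h\to0$, the probability of $C(x_0,2h)\setminus\{x_0\}$ tends to zero. For small $h$ and $h/4\le|x-x_0|\le h/2$, we therefore have $|b(x)|\ge|N(x)|\ge ch$. These points have probability at least $c_0h/2$, so
$$\beta(h)^2+h^4\ge ch^3\qquad(0<h\le1).\tag{B.1}$$
Now suppose there are finitely many mass points and the density is Lipschitz. For small $h$, $|b|\le Ch^2$ at the mass points and at distance greater than $h$ from them. The remaining points have probability $O(h)$ and $|b|\le h$. Hence $\beta(h)^2\le Ch^3$. Minimizing $h^3+1/(nh)$ gives both claims.

(c) This is the lower bound in Theorem 2, proved below, with $q=q_s=1$ and $q_d=0$. That proof allows the coordinate with the singular continuous part to have mass points as well.

(d) Apply Lemma A.4 with $\varepsilon=n^{-4/11}$. Then $h\ge c\varepsilon^{3/4}$, so $1/(nh)\le C\varepsilon^2$. For Remark 3, take $\varepsilon=1/\lambda_j$ and $n=\lceil\varepsilon^{-5/2}\rceil$, for which the construction gives $h\asymp\varepsilon^{1/2}$.

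(e) It suffices to show that $\beta(h)\ge h^{1+o(1)}$. Otherwise there are $\gamma\in(0,1]$ and $h_j\le2^{-j}$ with $\beta(h_j)\le\varepsilon_j=h_j^{1+\gamma}$. Choose $x$ as in Lemma A.3 with local dimension $d\in(0,1)$. Apply (A.4) with $s=h_j^{1+\tau}$, where $\tau>0$. Comparing exponents gives
$$(1+\tau)(1+d)+d\ge1+\gamma+2d(1-\gamma/2).$$
This says $\tau(1+d)\ge\gamma(1-d)$, which is false for small $\tau$. ∎

**Proof of Theorem 2.** The bound $d^*\le2q$ follows from $\beta_l(h)\le h$.

Suppose $R_n^*=O(n^{-4/(4+d)})$. Given a small $\varepsilon$, take $n$ to be a large constant times $\varepsilon^{-2-d/2}$, rounded up. Lemma 1 provides a bandwidth vector with
$$\beta_l(h^l)\le\varepsilon,\qquad h^l\le\varepsilon^{1/2},\qquad \prod_lh^l\ge c\varepsilon^{d/2}.$$
By (B.1), $h^l\le C\varepsilon^{2/3}$ for the $q_d$ coordinates with mass points. Hence $d\ge q+q_d/3$.

If $q_s\ge1$, let $l$ be one of those $q_s$ coordinates. The upper bounds on the other bandwidths give
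$$h^l\ge c\,\varepsilon^{(d-q+1-q_d/3)/2}.$$
If $d<q+q_d/3+1/2$, this exponent is below $3/4$, contradicting Proposition A.1(i). This proves the lower bound.

To attain it, take $f=1$ and give every coordinate a positive Lipschitz density on $[-1,2]$. Add one mass point in $(0,1)$ to each of $q_d$ coordinates. Add Riesz products to $q_s$ others, using disjoint infinite subsequences of $(\Lambda_i)$. Given $\varepsilon$, use the bandwidths $\varepsilon^{1/2}$ for the smooth coordinates, $\varepsilon^{2/3}$ for those with mass points, and those of Lemma A.4 for the rest.

The frequencies arising in the second alternative of that lemma are distinct terms of $(\Lambda_i)$, each at most $C\varepsilon^{-1/2}$. All but the largest are therefore $O(\log(1/\varepsilon))$. With $d$ equal to the claimed lower bound, we obtain
$$\sum_l\big[\beta_l(h^l)^2+(h^l)^4\big]\le\varepsilon^{2-o(1)},\qquad \prod_lh^l\ge\varepsilon^{d/2+o(1)}.$$
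Taking $\varepsilon=n^{-2/(4+d)}$ gives $R_n^*\le n^{-4/(4+d)+o(1)}$. ∎

**Proof of Theorem 3.** Suppose $R_n(h_n)=O(n^{-\rho})$ with $\rho>2/3$. Lemma 1 gives $\rho/4\le\gamma\le1-\rho$ and $\beta(h_n)\le Cn^{-\rho/2}$. For dyadic $\varepsilon$, take the least $n$ with $Cn^{-\rho/2}\le\varepsilon$. Then $\beta(h_n)\le\varepsilon$ and $h_n=\varepsilon^{\kappa_0+o(1)}$, where $\kappa_0=2\gamma/\rho\in[1/2,1)$. This contradicts Proposition A.1(ii). ∎

## References

Belkin, M., A. Rakhlin, and A.B. Tsybakov (2019) "Does data interpolation contradict statistical optimality?," arXiv 1806.09471.

Bickel, P.J. and B. Li (2007) "Local polynomial regression on unknown manifolds," arXiv 0708.0983.

Cheng, Y. (1995) "Mean shift, mode seeking, and clustering," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, **17**, 790–799.

Fan, J. (1992) "Design-adaptive nonparametric regression," *Journal of the American Statistical Association*, **87**, 998–1004.

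Györfi, L., M. Kohler, A. Krzyżak, and H. Walk (2002) *A distribution-free theory of nonparametric regression*, Springer.

Jaye, B., F. Nazarov, and X. Tolsa (2016) "The measures with an associated square function operator bounded in $L^2$," arXiv 1612.04754.

Kpotufe, S. (2011) "k-NN regression adapts to local intrinsic dimension," arXiv 1110.4300.

Mattila, P. (1995) *Geometry of sets and measures in Euclidean spaces*, Cambridge University Press.

Mayboroda, S. and A. Volberg (2009) "Boundedness of the square function and rectifiability," *Comptes Rendus Mathématique*, **347**, 1051–1056.

Rice, J. (1984) "Boundary modification for kernel regression," *Communications in Statistics: Theory and Methods*, **13**, 893–900.

Schafgans, M. and V. Zinde-Walsh (2026) "Multivariate kernel regression in vector and product metric spaces," arXiv 2601.03750.

Villa, M. (2019) "A square function involving the center of mass and rectifiability," arXiv 1910.13747.

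Zygmund, A. (1959) *Trigonometric series*, Vol. I, 2nd ed., Cambridge University Press.
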